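\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\graph}{\set{G}}
\newcommand{\nodes}{\set{V}}
\newcommand{\edges}{\set{E}}
\newcommand{\sessions}{\set{S}}
\newcommand{\B}{\set{B}}
\newcommand{\Rrt}{R_{\mathrm{rt}}}
\newcommand{\Rnc}{R_{\mathrm{nc}}}
\newcommand{\RLP}{R_{\mathrm{LP}}}
\newcommand{\RFD}{R_{\mathrm{FD}}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}

\title{Network Coding Gain: A Log-Log Law for Deadlines and Nested Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Coding can outperform routing between one source and one sink if
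  packets expire. With a hard deadline of $D$ slots, the largest
  possible gain was known to lie asymptotically between $2$ and
  $O(\log D)$. We show that it is unbounded, and that its order is
  exactly $\log\log D$. We construct acyclic networks with unit
  capacities and integer link delays in which a binary linear code
  delivers the whole min-cut on time, while routing delivers at most a
  fraction $(4+o(1))/\log_2\log_2 D$ of it. Unrolled in time, the same
  code attains the functional dependence bound of Thakor, Grant and
  Chan. It follows that the largest sum-rate coding gain for nested
  unicast demands with $k$ levels has order $\log\log k$. We also find
  the worst-case ratio of the functional dependence bound to the linear
  programming bound for every unicast demand pattern. It has order
  $\log\log k$ for nested patterns and is infinite for all others.
\end{abstract}

\section{Introduction}

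Network coding \cite{AhlCai00} brings no throughput gain to a single
unicast session, because routing already achieves the min-cut. With
several sessions on a directed network, the gain can grow linearly in
the number of sessions \cite{HarKle04}, and the capacity is known only
through bounds. The linear programming (LP) bound \cite{Yeu02} has
exponential size. Thakor, Grant and Chan \cite{ThaGra09} relaxed it to
the \emph{functional dependence bound}, which is the least capacity of
a set of edges that determines every source. For unicast sessions this
coincides with the generalized network sharing bound on the sum rate
\cite{KamAna15,ShaAst15}. One would like to know when this bound is
close to the capacity, and whether codes can reach it when routing
falls far short.

Both questions arise for a single unicast whose packets must arrive
within $D$ slots. Wang and Chen \cite{WanChe17} discovered that coding
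helps in this setting, and gave networks with gain arbitrarily close to
$2$. Chekuri, Kamath, Kannan and Viswanath \cite{CheKam15} proved that
the gain is $O(\log D)$. They unrolled the network in time to obtain a
demand pattern called triangle-cast, in which source $j$ has a message
for sink $i$ whenever $i\le j\le k$. They then showed that for this
pattern cuts exceed flows by a factor $O(\log k)$. Chekuri and Madan
\cite{CheMad17} asked whether the factor is constant, which would make
the coding gain constant as well. For the smallest nontrivial case of
the cut problem, see \cite{BerCha17}.

In this paper we show that the coding gain of a single unicast with a
deadline is unbounded. Our main contribution is an explicit family of
networks and binary codes with gain at least
$(\frac14-o(1))\log\log D$. A converse shows that this order cannot be
improved. The same order, $\log\log k$, holds for the largest sum-rate
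gain of every \emph{nested} pattern with $k$ levels, a class that
includes triangle-cast. In the networks that exhibit this gain, our
code meets the functional dependence bound with equality.

The construction implies that the gap between cuts and flows is
unbounded. Such a gap would not by itself give a coding gain. Indeed,
we also obtain networks with a gap of the same order in which routing
attains the LP bound. This determines, up to absolute constants, the
worst-case accuracy of the functional dependence bound for every
unicast demand pattern.

Section~\ref{sec:background} recalls the bounds and the two traffic
models. Section~\ref{sec:lanes} contains the networks and the code.
Section~\ref{sec:cuts} compares the functional dependence bound with
routing and with the LP bound. The main theorems are stated and proved
in Section~\ref{sec:main}.

\emph{Notation}: Logarithms are to base $2$, and
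$q(k)=\lceil\log\log(2k+2)\rceil$. For a set $\B$ of edges,
$C(\B)=\sum_{e\in\B}C_e$. We write $Y_{\set{A}}$ for
$\{Y_s:s\in\set{A}\}$. Graphs are finite and may have parallel edges.
Paths are directed unless stated otherwise.

\section{Background}\label{sec:background}
\subsection{Capacity Bounds}

A \emph{demand pattern} consists of two disjoint sets of source
terminals and sink terminals, and a nonempty set $\sessions$ of
source--sink pairs $s=(a(s),b(s))$, called sessions. Every terminal
belongs to a session. A network with this pattern is a directed acyclic
graph $\graph=(\nodes,\edges)$ with capacities $C_e>0$, whose nodes
include the terminals. A \emph{session path} goes from $a(s)$ to $b(s)$
for some $s$. A \emph{multicut} is a set of edges meeting all session
paths.

We compare four quantities. The \emph{routing rate} $\Rrt$ is the
largest total flow on session paths that respects the capacities. By LP
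duality,
\begin{equation}\label{eq:dual}
  \Rrt=\min\sum_{e\in\edges}C_e\ell_e ,
\end{equation}
where the minimum is over lengths $\ell_e\ge0$ giving every session
path length at least $1$. The \emph{sum capacity} $\Rnc$ is the
supremum of the sum rates achievable with independent messages,
arbitrary codes and vanishing error probability.

The \emph{functional dependence graph} (FDG) has a node $Y_s$ for each
session and a node $U_e$ for each edge. The parents of $U_e$ are the
$U_f$ with $f$ entering the tail of $e$, and the $Y_s$ with $a(s)$
equal to the tail of $e$. The parents of $Y_s$ are the $U_e$ with $e$
entering $b(s)$. The \emph{LP bound} $\RLP$ is the maximum of
$\sum_s g(Y_s)$ over polymatroids $g$ on these nodes such that
\begin{equation}\label{eq:LP}
  \begin{gathered}
    g(Y_\sessions)=\sum_s g(Y_s),\qquad g(U_e)\le C_e,\\
    g(X\mid\text{parents of }X)=0\quad\text{for every node }X.
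  \end{gathered}
\end{equation}
Here $g(X\mid\set{A})=g(\set{A}\cup\{X\})-g(\set{A})$. When this is
zero, we call $X$ a function of $\set{A}$. Functional dependence is
transitive, by submodularity \cite[Lemma 1]{ThaGra09}.

The procedure of \cite{ThaGra09} deletes the arcs leaving a given set
of nodes, and then repeatedly deletes nodes without parents. It
exhausts the FDG exactly when the set meets every cycle. The minimal
sets with this property are the \emph{maximal irreducible
sets}.\footnote{In \cite{ThaGra09} this definition is given for graphs
in which every node lies on a cycle. We use it for all FDGs. The proof
of the bound is unchanged.} The \emph{functional dependence bound}
$\RFD$ is therefore the least $C(\B)$ such that $U_\B$ meets every
cycle of the FDG. By \cite{Yeu02} and \cite[Theorem 2]{ThaGra09},
\begin{equation}\label{eq:chain}
  \Rrt\le\Rnc\le\RLP\le\RFD .
\end{equation}

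\subsection{Nested Demands}

\begin{definition}[Nested pattern]
  For each source terminal, consider the set of sinks with which it has
  a session. The pattern is \emph{nested with $k$ levels} if the
  distinct sets so obtained form a chain
  $\set{T}_1\subset\dots\subset\set{T}_k$.
\end{definition}

Put $\lev(a)=j$ if source $a$ has the set $\set{T}_j$, and let
$\lev(b)$ be the least $i$ with $b\in\set{T}_i$. Then $(a,b)$ is a
session if and only if $\lev(a)\ge\lev(b)$. Every level contains a
source and a sink. Triangle-cast has exactly one of each per level. The
following fact underlies the cut bound of \cite{CheKam15}.

\begin{lemma}\label{lem:multicut}
  For a nested pattern, $\RFD$ is the least capacity of a multicut.
\end{lemma}
\begin{IEEEproof}
  A session path avoiding $\B$ gives a cycle of the FDG avoiding
  $U_\B$. Conversely, let $\B$ be a multicut, and suppose that a cycle
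  avoids $U_\B$. As $\graph$ is acyclic, the cycle contains source
  variables. If $Y_{s'}$ is the next one after $Y_s$, then some path
  from $a(s)$ to $b(s')$ avoids $\B$. This is not a session path, so
  $\lev(a(s))<\lev(b(s'))\le\lev(a(s'))$. Levels cannot increase
  strictly around a cycle.
\end{IEEEproof}

\subsection{Unicast with a Deadline}

A \emph{deadline network} is a directed graph $\graph$ with capacities
$C_e$ per slot, positive integer delays $d_e$, a source $a$, a sink
$b\ne a$, and a positive integer $D$. A symbol sent on $e$ in slot $t$
is available at the head of $e$ from slot $t+d_e$ onward. Nodes have
unlimited memory. The source obtains an independent uniform message
$Y(t)$ in slot $t=1,2,\dots$, and the sink must decode it by slot
$t+D$. Subdividing edges gives the unit-delay model of \cite{WanChe17}.

A rate $R$ is achievable if, for every $k$, block codes can deliver $k$
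consecutive messages of rate $R$ on time with vanishing error
probability. Let $\Rnc^D$ be the supremum of these rates. A path from
$a$ to $b$ is \emph{on time} if its total delay is at most $D$. Let
$\Rrt^D$ be the largest total flow on such paths that respects the
capacities.

\begin{definition}[Time expansion]
  The network $\graph_k$ has nodes $(v,t)$ for $1\le t\le k+D$. For each
  edge $e=(u,v)$ of $\graph$, it has an edge of capacity $C_e$ from
  $(u,t)$ to $(v,t+d_e)$ whenever both nodes exist. Its terminals are
  $a_j=(a,j)$ and $b_j=(b,j+D)$ for $1\le j\le k$. Its sessions are the
  pairs $(a_j,b_i)$ with $j\ge i$.
\end{definition}

This reduction is from \cite{CheKam15}. The network $\graph_k$ is
acyclic and its pattern is nested with $k$ levels. A session path
projects to a walk from $a$ to $b$ of delay at most $i+D-j\le D$, and
this walk contains an on-time path. Each edge of $\graph$ has at most
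$k+D$ copies. Projecting flows therefore gives
\begin{equation}\label{eq:project}
  \Rrt(\graph_k)\le(k+D)\,\Rrt^D(\graph).
\end{equation}
The same argument applies after adding \emph{memory edges}
$(v,t)\to(v,t+1)$ of any capacity.

\section{Lane Networks}\label{sec:lanes}

Our networks consist of paths, called lanes, each of total delay exactly
$D$. Lanes accumulate delay at different rates, so those that meet at a
shared edge carry data of different ages. Interference from older data
is harmless, since the sink will already have decoded it. This use of
the sink's memory goes back to \cite{WanChe17}. Interference from newer
data is cancelled through side links. The difficulty is to arrange the
lanes so that routing cannot profit from the side links.

\subsection{Construction}

Fix an integer $r\ge2$, and put
\begin{equation*}
  H=r^2\,2^{2r-1},\quad Q=2r+1,\quad D_r=Q^{H+1}.
\end{equation*}
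Note that
\begin{equation}\label{eq:size}
  \log\log D_r=2r+O(\log r).
\end{equation}
Let $D\ge D_r$ be any integer.

A \emph{lane} is a pair of integers $\lambda=(p,h)$ with $0\le p\le r$
and $1\le h\le H$. We call $h$ its \emph{height}. There are $n=(r+1)H$
lanes. For $0\le i<r$, the lane $(p,h)$ is the member in
\emph{position} $i$ of the \emph{junction}
\begin{equation}\label{eq:junction}
  (\tau,z)=\left(p+i,\ h-i\,2^{p+i}\right).
\end{equation}
The integer $\tau$ is the \emph{layer} of the junction, and
$0\le\tau<2r$. A junction $(\tau,z)$ has at most one member in each
position $i$, and that member has height $z+i2^\tau$. In each layer,
$z$ takes at most $H+r2^{2r-1}=H(1+1/r)$ values. Hence there are at
most $2n$ junctions.

\begin{definition}[Lane network]\label{def:lane}
  All edges have capacity $1$. Each junction has an entry node and an
  exit node for each member, and the following edges.
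  \begin{itemize}
  \item One \emph{bottleneck} edge, an edge from every entry to its
    tail, and an edge from its head to every exit. All have delay $1$.
  \item A \emph{side link} of delay $3$ from the entry of each member to
    the exit of each member of smaller height.
  \end{itemize}
  Each lane $(p,h)$ has the following edges.
  \begin{itemize}
  \item From the source $a$ to its entry in position $0$, with delay
    $D-(2r-p)Q^h$.
  \item From its exit in position $i<r-1$ to its entry in position
    $i+1$, with delay $Q^h-3$.
  \item From its exit in position $r-1$ to the sink $b$, with delay
    $(2r-\tau)Q^h-3$, where $\tau=p+r-1$.
  \end{itemize}
\end{definition}

The network is acyclic and all delays are positive. Every passage from
an entry to an exit takes $3$ slots. Following a lane $\lambda$ of
height $h$, the delay from $a$ to its entry in layer $\tau$ is
\begin{equation}\label{eq:age}
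  A(\lambda,\tau)=D-(2r-\tau)Q^h ,
\end{equation}
and the delay from $a$ to $b$ is $D$. Thus, within a junction, the
members of smaller height carry the older data.

\subsection{Coding}

\begin{example}[Half of a butterfly]
  Suppose that a junction has two members, the higher carrying $X$ and
  the lower carrying $X'$. The bottleneck sends $X+X'$. The lower exit
  receives $X$ on the side link and recovers $X'$. The butterfly network
  would have a second side link to remove $X'$ at the higher exit. Here
  that exit simply forwards $X+X'$. The sink removes $X'$, whose
  deadline comes first.
\end{example}

\begin{lemma}\label{lem:code}
  A lane network has a binary linear code of rate $n$ that meets the
  deadline with zero error. Only the sink uses memory.
\end{lemma}
\begin{IEEEproof}
  Let $Y(t)$ consist of one bit $Y_\lambda(t)$ per lane, with $Y(t)=0$
  for $t\le0$. In slot $t$ the source sends $Y_\lambda(t)$ into lane
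  $\lambda$. An entry copies its input to all its outgoing edges. A
  bottleneck carries the sum modulo $2$ of the bits from all entries of
  its junction, and this sum is copied to the exits. An exit subtracts
  the bits on its side links and forwards the result. So it forwards the
  input of its own lane plus the inputs of the lower members, all taken
  in the same slot.

  Say that a bit has \emph{type} $(\lambda,t)$ if it equals
  $Y_\lambda(t)$ plus a linear function of the messages $Y(t')$, $t'<t$.
  We claim that in slot $t$ the entry of $\lambda$ in layer $\tau$
  receives a bit of type $(\lambda,t-A(\lambda,\tau))$. This holds in
  position $0$. Suppose that it holds throughout layer $\tau$, and let
  $\mu$ be a lower member of the junction of $\lambda$. By
  \eqref{eq:age}, $A(\mu,\tau)>A(\lambda,\tau)$. The input of $\mu$
  therefore involves only messages older than $Y(t-A(\lambda,\tau))$,
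  and adding it does not change the type of the bit on $\lambda$. The
  claim follows by induction on $\tau$.

  The last exit of a lane also preserves the type. Hence in slot $t+D$
  the sink receives a bit of type $(\lambda,t)$ for every $\lambda$. By
  induction on $t$ it knows all earlier messages, and so it recovers
  $Y(t)$.
\end{IEEEproof}

Only $n$ edges leave the source. An achievable rate $R$ thus satisfies
$kR\le(k+D)n$ for all $k$, and $\Rnc^D=n$ is the min-cut.

\subsection{Routing}

\begin{lemma}\label{lem:route}
  Every on-time path in a lane network uses at least $r$ bottlenecks.
  Consequently $0<\Rrt^D\le 2n/r$.
\end{lemma}
\begin{IEEEproof}
  Let the path begin on lane $(p,h_0)$. It crosses one junction
  $(\tau,z_\tau)$ in each of the layers $\tau=p,\dots,\tau^*$, possibly
  changing lanes there. It leaves the last junction in position $r-1$.

  We first show that it never uses a lane of height $h>h_0$. Its first
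  edge has delay at least $D-2rQ^{h_0}$. Crossing a junction and taking
  the next edge of a lane of height $h$ costs at least $Q^h$ more. For
  $h>h_0$ the total would be at least $D+(Q-2r)Q^{h_0}>D$.

  Now consider the potential
  \begin{equation*}
    \Psi_\tau=\left\lfloor (h_0-z_\tau)/2^\tau\right\rfloor .
  \end{equation*}
  Since $z_p=h_0$, we have $\Psi_p=0$. Suppose that the path leaves
  layer $\tau$ in position $i$ of a lane of height $h$. By
  \eqref{eq:junction}, $z_\tau=h-i2^\tau$ and
  $z_{\tau+1}=h-(i+1)2^{\tau+1}$. For $\tau=\tau^*$, take the second
  equation as the definition of $z_{\tau+1}$. With
  $x=(h_0-h)/2^\tau\ge0$, we obtain
  \begin{equation*}
    \Psi_\tau=i+\lfloor x\rfloor,\qquad
    \Psi_{\tau+1}=i+1+\lfloor x/2\rfloor .
  \end{equation*}
  Hence $\Psi_{\tau+1}\le\Psi_\tau+1$ in every layer.

  If the path crosses layer $\tau$ on a side link, it entered on a lane
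  of height at least $h+2^\tau$. That height is at most $h_0$, so
  $x\ge1$. Then $\lfloor x/2\rfloor\le\lfloor x\rfloor-1$, and
  $\Psi_{\tau+1}\le\Psi_\tau$. The potential can therefore increase only
  at bottlenecks. In the last layer $i=r-1$, so $\Psi_{\tau^*+1}\ge r$.
  This proves the first assertion.

  The bottlenecks have total capacity at most $2n$, which gives
  $\Rrt^D\le2n/r$. Each lane is an on-time path, so $\Rrt^D>0$.
\end{IEEEproof}

\subsection{Unrolling in Time}

Let $\graph_k$ be the time expansion of a lane network, without memory
edges. Form $\graph_k^+$ by adding an edge of capacity $n$ from $a_j$
to $b_i$ for all $j<i$. Sources have no incoming edges and sinks have
no outgoing edges. The added edges therefore lie on no session path.

\begin{lemma}\label{lem:unroll}
  The network $\graph_k^+$ satisfies
  \begin{equation*}
    \Rnc=\RFD=kn,\qquad 0<\Rrt\le 2n(k+D)/r .
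  \end{equation*}
  Every multicut of $\graph_k$ has at least $kn$ edges.
\end{lemma}
\begin{IEEEproof}
  Send $Y(j)$ in session $(a_j,b_j)$, and give the other sessions rate
  zero. Use the code of Lemma~\ref{lem:code} with $Y(t)=0$ for $t>k$.
  The added edges supply $b_i$ with $Y(1),\dots,Y(i-1)$, so
  $\Rnc\ge kn$. The $kn$ edges from $a_1,\dots,a_k$ into the lanes form
  a multicut. Lemma~\ref{lem:multicut} and \eqref{eq:chain} now give
  $\Rnc=\RFD=kn$. The networks $\graph_k$ and $\graph_k^+$ have the same
  session paths, among them the copies of the lanes. The remaining
  statements follow from Lemma~\ref{lem:multicut},
  Lemma~\ref{lem:route} and \eqref{eq:project}.
\end{IEEEproof}

\section{Irreducible Sets and Flows}\label{sec:cuts}

\subsection{From Flows to Cuts}

To show that the gain just obtained has the best possible order, we
turn the lengths in \eqref{eq:dual} into a multicut. Each node will be
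labelled by a binary search over the levels, which stops early when a
comparison is close.

Let $q=q(k)$ and $\delta=1/(6q)$. Fix a balanced binary search tree on
$\{1,\dots,k\}$. Its root-to-leaf paths have at most
$\lceil\log(k+1)\rceil\le2^q$ vertices. Let $p^-(j)$ be one plus the
number of ancestors of $j$ that are larger than $j$. Let $p^+(j)$ be
one plus the number that are smaller. Write $\nu(p)$ for the exponent
of $2$ in $p$, so that $0\le\nu(p^\pm(j))\le q$. For a nondecreasing
$f:\{1,\dots,k\}\to[0,1]$, define the thresholds
\begin{align*}
  \lo(j)&=f(j)-\tfrac16-\delta\,\nu(p^-(j)),\\
  \hi(j)&=f(j)+\tfrac16+\delta\,\nu(p^+(j)).
\end{align*}

The search with key $y$ starts at the root. At $j$ it moves left if
$y<\lo(j)$, moves right if $y\ge\hi(j)$, and otherwise stops with
output $j$. If the required left or right child is missing, the output
is $j-\frac12$ or $j+\frac12$, respectively. Denote the output by
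$M(f,y)$.

Order the actions as left $<$ stop $<$ right. The outputs of two
searches are ordered in the same way as their first differing actions.
Since the action at $j$ is a nondecreasing function of $y-f(j)$,
\begin{equation}\label{eq:monotone}
  f'\le f+\ell\ \implies\ M(f',y)\ge M(f,y-\ell).
\end{equation}

Call a threshold of $j$ \emph{active} if it is strictly above $\hi(w)$
for every smaller ancestor $w$ of $j$, and strictly below $\lo(w)$ for
every larger ancestor $w$. Suppose that $y'<y$ and $M(f,y')\ne M(f,y)$.
The vertex at which the searches part has a threshold in $(y',y]$. This
threshold is active, because both keys reach that vertex.

\begin{lemma}\label{lem:active}
  An interval of length $1/3$ contains at most $16q$ active thresholds.
\end{lemma}
\begin{IEEEproof}
  Let $\set{J}$ be the set of $j$ for which $\lo(j)$ is active and lies
  in the interval. By left--right symmetry it suffices to show
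  $|\set{J}|\le8q$.

  Take $j<j'$ in $\set{J}$, with lowest common ancestor $w$, so that
  $j\le w\le j'$. If $w<j'$, then
  \begin{equation*}
    \lo(j')>\hi(w)\ge\lo(w)+\tfrac13\ge\lo(j)+\tfrac13,
  \end{equation*}
  which is impossible. Thus $j'$ is an ancestor of $j$. List the least
  element of $\set{J}$ together with all its larger ancestors as
  $j_1>j_2>\cdots$. This list contains $\set{J}$, and $p^-(j_p)=p$.

  Put $\Phi(p)=\nu(p)-2f(j_p)/\delta$. Let $p<p'$ with
  $j_p,j_{p'}\in\set{J}$, and let $x=(f(j_p)-f(j_{p'}))/\delta\ge0$.
  Then
  \begin{equation*}
    \Phi(p')-\Phi(p)=\nu(p')-\nu(p)+2x .
  \end{equation*}
  For $p\le p''\le p'$ we have $\lo(j_{p'})\le\lo(j_{p''})$ and
  $f(j_{p''})\le f(j_p)$. Therefore
  \begin{equation}\label{eq:ruler}
    x\ge\nu(p'')-\nu(p').
  \end{equation}
  We claim that $\Phi(p')-\Phi(p)\ge1$. This is immediate if
  $\nu(p')>\nu(p)$. If $\nu(p')<\nu(p)$, use \eqref{eq:ruler} with
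  $p''=p$. If $\nu(p')=\nu(p)$, some $p''$ between $p$ and $p'$ has a
  larger value of $\nu$, and \eqref{eq:ruler} gives $x\ge1$.

  The values of $f$ on $\set{J}$ lie in an interval of length
  $\frac13+\frac16$. The corresponding values of $\Phi$ therefore lie in
  an interval of length $q+1/\delta=7q$. Hence
  $|\set{J}|\le7q+1\le8q$.
\end{IEEEproof}

\begin{lemma}\label{lem:round}
  Every network whose pattern is nested with $k$ levels satisfies
  $\RFD\le96\,q(k)\,\Rrt$.
\end{lemma}
\begin{IEEEproof}
  Take optimal lengths in \eqref{eq:dual}. For a node $v$, let $f_v(j)$
  be the distance to $v$ from the sources of level at least $j$,
  truncated at $1$. This is nondecreasing in $j$, and
  $f_v\le f_u+\ell_e$ for every edge $e=(u,v)$. Choose $y$ uniformly in
  $(\frac13,\frac23)$ and label each node $v$ by $M(f_v,y)$. Let $\B$ be
  the set of edges along which the label strictly decreases.

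  For a source of level $j$, the function $f_v$ vanishes on
  $\{1,\dots,j\}$. Its search moves right at every such vertex that it
  visits. Comparison with the ordinary binary search for $j$ shows that
  its label exceeds $j$. For a sink of level $i$, the function $f_v$
  equals $1$ on $\{i,\dots,k\}$, and in the same way its label is less
  than $i$. So $\B$ is a multicut.

  If $e=(u,v)\in\B$, then $M(f_u,y)>M(f_u,y-\ell_e)$ by
  \eqref{eq:monotone}. Thus $(y-\ell_e,y]$ contains an active threshold
  for $f_u$. For $\ell_e\le\frac13$, it is one of at most $32q$ active
  thresholds in $[0,\frac23]$. Each lies in $(y-\ell_e,y]$ with
  probability at most $3\ell_e$. Hence $\Pr(e\in\B)\le96q\ell_e$, and
  this bound is trivial for $\ell_e>\frac13$. The expectation of $C(\B)$
  is at most $96q\Rrt$. Now apply Lemma~\ref{lem:multicut}.
\end{IEEEproof}

\subsection{Networks without Coding Gain}

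The code of Section~\ref{sec:lanes} cancels a signal by sending it to
one node along two paths. We next remove this possibility while keeping
the multicuts large.

\begin{lemma}[Unique paths]\label{lem:unique}
  If there is at most one path from any node to any other, then
  $\RLP=\Rrt$, for every demand pattern.
\end{lemma}
\begin{IEEEproof}
  Let $g$ satisfy \eqref{eq:LP}. If session $s$ has no path, then $Y_s$
  is a function of the other sources, and independence gives $g(Y_s)=0$.

  For an edge $e$, let $\sessions_e$ be the set of sessions whose path
  uses $e$. Let $s,s'\in\sessions_e$. There is a path from $a(s')$ to
  $b(s)$ through $e$, so there is none avoiding $e$. Trace parents
  backwards from $Y_s$, stopping at $U_e$ and at source variables. We
  meet no source variable indexed by $\sessions_e$. Thus $Y_s$ is a
  function of $U_e$ and $Y_{\sessions\setminus\sessions_e}$. By
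  independence,
  \begin{equation*}
    \sum_{s\in\sessions_e}g(Y_s)
    =g\left(Y_{\sessions_e}\mid Y_{\sessions\setminus\sessions_e}\right)
    \le g(U_e)\le C_e .
  \end{equation*}
  The rates $g(Y_s)$ can therefore be routed.
\end{IEEEproof}

The next lemma uses Erd\H{o}s's method of sampling a graph and deleting
its short cycles \cite{Erd59}.

\begin{lemma}\label{lem:lift}
  For each $r\ge2$ there is an integer $K_r$, with
  $\log\log K_r=2r+O(\log r)$, such that every nested pattern with at
  least $K_r$ levels has a network with
  \begin{equation*}
    \RFD\ge\frac r{16}\,\RLP,\qquad \RLP=\Rrt>0 .
  \end{equation*}
\end{lemma}
\begin{IEEEproof}
  Start from $\graph_k$ of Lemma~\ref{lem:unroll}, with $k=D=D_r$. Its
  paths have at most $L=8r+1$ edges. Let $Z$ be its total number of
  nodes and edges, so that $k\le Z\le D_r^{O(1)}$. Put $\Delta=16Z^2$
  and $N=(2\Delta Z)^{2L}$.

  Replace each node by $N$ copies. Copies of terminals are terminals of
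  the same level. Replace each edge $(u,v)$ by $\Delta N$ unit edges,
  each from a random copy of $u$ to a random copy of $v$. All choices
  are uniform and independent.

  Call a labelling of the nodes by $\{0,\dots,k\}$ \emph{proper} if each
  source has label at least its level, and each sink has label below its
  level. The edges on which a proper labelling decreases form a
  multicut. Conversely, every multicut contains such a set: delete the
  multicut, and label each node by the highest level of a source that
  still reaches it, or by $0$ if there is none.

  Fix a proper labelling of the copies. Selecting one random copy of
  each node gives a proper labelling of $\graph_k$, which decreases on
  at least $kn$ edges by Lemma~\ref{lem:unroll}. So in the random
  network the number of decreasing edges has mean at least $\Delta Nkn$.
  By the Chernoff bound, it is below $\Delta Nkn/2$ with probability at
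  most $\exp(-\Delta Nkn/8)\le\exp(-2Z^2N)$. There are at most
  $(k+1)^{ZN}\le\exp(Z^2N)$ labellings. With probability above $3/4$,
  every multicut thus has at least $\Delta Nkn/2$ edges.

  Next ignore edge directions. There are at most $(2\Delta NZ)^c$
  sequences of $c$ distinct edges with chosen orientations. Each forms a
  closed walk with probability at most $N^{-c}$. The expected number of
  cycles with at most $2L$ edges is therefore at most
  $\sum_{c=1}^{2L}(2\Delta Z)^c\le2N$. With probability at least $1/2$
  there are at most $4N$ of them.

  Fix an outcome with both properties, and delete an edge from each such
  cycle. Two paths with the same ends would contain such a cycle, so
  Lemma~\ref{lem:unique} now applies. Every multicut still has at least
  $\Delta Nkn/2-4N\ge\Delta Nkn/4$ edges. In particular a session path
  survives. There are at most $4\Delta Nkn$ copies of bottlenecks, and
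  each session path uses at least $r$ of them by
  Lemma~\ref{lem:route}. Hence
  \begin{equation*}
    0<\RLP=\Rrt\le 4\Delta Nkn/r,\qquad \RFD\ge\Delta Nkn/4 .
  \end{equation*}

  Finally, put $K_r=2kN$. Its size is as claimed, by \eqref{eq:size}. In
  a nested pattern with at least $K_r$ levels, split the first $K_r$
  levels into $2k$ consecutive blocks of size $N$. Identify the copies
  of $b_j$ with distinct sinks in block $2j-1$, and the copies of $a_j$
  with distinct sources in block $2j$. Leave the other terminals
  isolated. The session paths are unchanged, so
  Lemmas~\ref{lem:multicut} and~\ref{lem:unique} give the same bounds.
\end{IEEEproof}

\section{Coding Gain and the Functional Dependence Bound}\label{sec:main}

We can now determine the largest coding gain for a single unicast.

\begin{theorem}[Gain with a deadline]\label{thm:deadline}
  Every deadline network satisfies
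  \begin{equation*}
    \Rnc^D\le192\,q(D)\,\Rrt^D .
  \end{equation*}
  For all sufficiently large $D$ there is an acyclic deadline network
  with unit capacities in which a zero-error binary linear code achieves
  the min-cut, and
  \begin{equation*}
    \Rnc^D\ge\left(\tfrac14-o(1)\right)(\log\log D)\,\Rrt^D>0 .
  \end{equation*}
  Thus the largest coding gain with deadline $D$ is
  $\Theta(\log\log D)$.
\end{theorem}
\begin{IEEEproof}
  For the lower bound, take the largest $r$ with $D_r\le D$.
  Lemmas~\ref{lem:code} and~\ref{lem:route} give a gain of at least
  $r/2$. By \eqref{eq:size}, $r=(\frac12-o(1))\log\log D$.

  For the upper bound, let $R$ be achievable and take $k=D$. Add to
  $\graph_k$ memory edges large enough to carry everything a node has
  seen. A code for $k$ messages is then a code for this network, with
  rate $R$ in each session $(a_j,b_j)$. By \eqref{eq:chain},
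  Lemma~\ref{lem:round} and \eqref{eq:project},
  \begin{equation*}
    DR\le\RFD\le96\,q(D)\cdot2D\,\Rrt^D .
  \end{equation*}
\end{IEEEproof}

\begin{corollary}
  The coding gain of a single unicast with a deadline is also unbounded
  in undirected networks, where the two directions of a link share its
  capacity and have the same delay.
\end{corollary}
\begin{IEEEproof}
  Number the nodes of a lane network in topological order by $\iota$,
  with $\iota(a)=0$. Add $D(\iota(v)-\iota(u))$ to the delay of each
  edge $(u,v)$, and use the deadline $D+D\iota(b)$. The code still works
  if each node $v$ acts $D\iota(v)$ slots later. Now forget the
  directions. A path from $a$ to $b$ that traverses an edge backwards
  has delay at least $D\iota(b)+2D$ and is late. The on-time paths are
  unchanged, so the gain is at least $r/2$.
\end{IEEEproof}

Our second theorem describes the chain \eqref{eq:chain} for static
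networks.

\begin{theorem}[Demand patterns]\label{thm:patterns}
  Fix a unicast demand pattern, and consider the acyclic networks with
  that pattern. If it is nested with $k$ levels, then:
  \begin{enumerate}
  \item[(a)] Every network satisfies $\RFD\le96\,q(k)\,\Rrt$.
  \item[(b)] For large $k$, some network satisfies
    \begin{equation*}
      \Rnc=\RFD\ge\left(\tfrac14-o(1)\right)(\log\log k)\,\Rrt>0 .
    \end{equation*}
  \item[(c)] For large $k$, some network satisfies $\RLP=\Rrt>0$ and
    \begin{equation*}
      \RFD\ge\left(\tfrac1{32}-o(1)\right)(\log\log k)\,\RLP .
    \end{equation*}
  \end{enumerate}
  The $o(1)$ terms depend only on $k$. If the pattern is not nested,
  then $\RFD/\RLP$ is unbounded.
\end{theorem}
\begin{IEEEproof}
  Part (a) is Lemma~\ref{lem:round}.

  For (b), take the largest $r$ with $rD_r\le k$, and put $D=D_r$.
  Identify $a_j$ and $b_j$ in $\graph_k^+$ with a source and a sink of
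  level $j$. Leave the other terminals isolated. The code and the
  session paths are unchanged, so Lemmas~\ref{lem:multicut}
  and~\ref{lem:unroll} give $\Rnc=\RFD$ and
  \begin{equation*}
    \frac{\Rnc}{\Rrt}\ge\frac{rk}{2(k+D_r)}\ge\frac{r^2}{2r+2}.
  \end{equation*}
  By \eqref{eq:size}, $r=(\frac12-o(1))\log\log k$.

  Part (c) follows from Lemma~\ref{lem:lift}, using the largest $r$ with
  $K_r\le k$.

  A pattern that is not nested has sessions $(a,b)$ and $(a',b')$ such
  that neither $(a,b')$ nor $(a',b)$ is a session. Take a network with
  three edges: $a\to b$ of capacity $1$, and $a\to b'$ and $a'\to b$ of
  capacity $T$. Lemma~\ref{lem:unique} gives $\RLP=1$. The FDG contains
  the cycle
  \begin{equation*}
    Y_{(a,b)}\to U_{a\to b'}\to Y_{(a',b')}\to U_{a'\to b}\to Y_{(a,b)} .
  \end{equation*}
  Hence $\RFD\ge T$, and $T$ is arbitrary.
\end{IEEEproof}

By \eqref{eq:chain}, the worst-case values of $\Rnc/\Rrt$, $\RFD/\RLP$
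and $\RFD/\Rnc$ for a nested pattern all have order $\log\log k$. In
(b), coding closes the whole gap between routing and the functional
dependence bound. In (c), it closes none of it.

\section{Conclusion}

Under a hard deadline, coding can beat routing by an arbitrarily large
factor even with one source and one sink. The largest factor has order
$\log\log D$, and binary sums at memoryless relays attain this order.
Our examples need deadlines doubly exponential in the gain, and
Theorem~\ref{thm:deadline} shows that this cannot be avoided.

For static unicast traffic, the functional dependence bound is within a
network-independent factor of the sum capacity precisely when the
demands are nested. With $k$ levels, both this factor and the largest
coding gain have order $\log\log k$.

We have not determined the leading constants. It also remains open
whether the functional dependence bound of the time-expanded network,
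taken per slot, is always within a constant factor of the capacity with
a deadline.

\end{document}
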